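# A Short Proof of the Axiomatization of Saturated Conditional Independence under Controlled Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Link showed that four inference rules are sound and complete for saturated conditional independence statements over finitely many random variables with finite domains, when the variables outside a prescribed set may take a "no information" marker. This article gives a shorter, self-contained proof of that theorem. The probabilistic part reduces to elementary properties of matrices of rank at most one. Completeness follows from a single derived rule, applied to two minimal sets, and needs neither the Boolean algebra of independent sets nor the independence basis. Link's characterizations of the same implication problem by two-event models, by $\mathcal S$-3 logic, and by classical implication follow with little further work.

**Keywords:** Axiomatization, Completeness, Conditional independence, Implication, Rank, $\mathcal S$-3 logic, Zero

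## 1 Introduction

A conditional independence statement $I(Y,Z\mid X)$ says that the sets $Y$ and $Z$ of random variables are independent once the value of $X$ is known. The implication problem asks whether one such statement holds in every probability model that satisfies some given ones. In general, no finite set of Horn rules captures implication [15]. For *saturated* statements, which mention every variable, Geiger and Pearl found a finite axiomatization [4].

Link [10] extended their theorem to incomplete data. In his framework a variable may take a marker $\zeta$, called a *zero*, unless it belongs to a prescribed set $S_\zeta$ of *zero-free* variables. Independence is demanded only when the conditioning event contains no zero. Implication then depends on $S_\zeta$.

**Example 1** Over the variables $p,q,r,s$, let
$$\Sigma=\{I(pq,rs\mid\emptyset),\ I(ps,q\mid r),\ I(qr,s\mid p)\},\qquad \varphi=I(pr,qs\mid\emptyset).$$
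If $S_\zeta=\{p,r\}$, then $\Sigma$ implies $\varphi$, as Example 2 will show. If $S_\zeta=\{p\}$, it does not. The model that gives probability one half to each of $(0,0,\zeta,\zeta)$ and $(1,1,\zeta,\zeta)$ satisfies $\Sigma$ and violates $\varphi$. ∎

The main theorem of [10] states that a system $\mathfrak Z$ of four rules is sound and complete for saturated statements, for every choice of $S_\zeta$. The goal here is to prove this theorem, for the same rules and the same models, by a more direct argument.

**Organization.** Section 2 compares the argument with earlier work, and Section 3 contains the definitions. The whole proof is in Section 4. Sections 5 and 6 derive the logical characterization and the reduction to the zero-free case. Section 7 concludes.

## 2 Contribution

The theorems of this article are Link's. The contribution is their proof, which simplifies the one in [10] in three respects.

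The first concerns completeness. Link shows that the sets provably independent of their complement given $X$ form a Boolean algebra. He introduces its atoms as the *independence basis*, characterizes derivability by unions of atoms, and builds a counterexample from one atom. This follows the tradition of the dependency basis for multivalued dependencies [2]. Here that development is replaced by one derived rule (Lemma 5) and a minimality argument of a few lines.

The second concerns probability. In [10], soundness of the new rule takes two marginalizations and a chain of identities between conditional probabilities. Two-event models are evaluated by case analyses of probabilities, once for completeness and once for $\mathcal S$-3 logic. Here one rank criterion does all three jobs.

The third concerns the reduction to the zero-free case, which [10] proves by inductions that translate derivations between two calculi. The present proof passes through a condition $(\star)$ that reads the same for the original and the reduced instance, so these inductions disappear.

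Several ingredients are borrowed.

- The rank criterion is standard; see, for example, [7].
- Two-tuple counterexamples go back to Sagiv, Delobel, Parker and Fagin [13]. The placement of zeros in them is taken from [10].
- Without zeros, Lemma 5 is the refinement step of Beeri's algorithm [1]. With zeros, its calculation occurs for an atom inside Link's completeness proof. What is observed here is that, stated for arbitrary sets, it is the only derived rule needed.
- For $S_\zeta=S$, condition $(\star)$ is the semi-lattice inclusion of Niepert, Van Gucht and Gyssens [12], written in terms of complements; see also [5].
- Kenig and Suciu [8] also use a two-tuple model to find the next premise to apply.

The inductions in [8, 12] enlarge the conditioning set and return to it by contraction or the chain rule. They do not transfer directly, because contraction is unsound in the presence of zeros [10, Lemma 1]. The argument below keeps the conditioning set of the target fixed. Related axiomatizations for missing data appear in [6, 9, 11]. None of the cited results is assumed in the proofs.

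## 3 Preliminaries

The framework is that of [10]. Juxtaposition of sets denotes union, so $XS_\zeta-D$ means $(X\cup S_\zeta)\setminus D$. Two sets *meet* if their intersection is non-empty.

### 3.1 Zeros and probability models

Let $S$ be a finite set of random variables, and let $S_\zeta\subseteq S$. A *probability model* over $(S,S_\zeta)$ consists of finite domains $\mathit{dom}(a)$ for $a\in S$ and a probability distribution $P$ on their product. The marker $\zeta$ belongs to $\mathit{dom}(a)$ exactly when $a\notin S_\zeta$.

An *event* of $X\subseteq S$ is an element of $\prod_{a\in X}\mathit{dom}(a)$. It is *total* if none of its entries is $\zeta$. The empty set has exactly one event, which is total. Marginal probabilities are also denoted by $P$.

A model is *special* if every domain has exactly two elements other than $\zeta$, and two distinct events of $S$ have probability one half each.

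### 3.2 Saturated conditional independence and inference rules

**Definition 1** A *saturated conditional independence (SCI) statement* is an expression $I(Y,Z\mid X)$, where $X,Y,Z$ are pairwise disjoint, possibly empty, and have union $S$. A model *satisfies* it if
$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf z)\tag{1}$$
for all total events $\mathbf x$ of $X$ and all events $\mathbf y$ of $Y$ and $\mathbf z$ of $Z$.

Write $\Sigma\models_{S_\zeta}\varphi$ if every model over $(S,S_\zeta)$ that satisfies $\Sigma$ satisfies $\varphi$. Write $\Sigma\models_{2,S_\zeta}\varphi$ if this holds for every special model.

Link's system $\mathfrak Z$ consists of trivial independence, symmetry, weak union, and restricted weak contraction:
$$(\mathcal T)\ \ \frac{}{I(S-X,\emptyset\mid X)}\qquad(\mathcal S)\ \ \frac{I(Y,Z\mid X)}{I(Z,Y\mid X)}\qquad(\mathcal W)\ \ \frac{I(Y,ZW\mid X)}{I(Y,Z\mid XW)}$$

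$$(\mathcal R)\ \ \frac{I(ZW,YUV\mid X)\qquad I(UZ,VW\mid XY)}{I(Z,UVWY\mid X)}\quad\text{provided } Y\subseteq S_\zeta .$$

Within a rule, distinct letters for the parts of a statement denote disjoint sets, and all statements are saturated. Derivability is written $\Sigma\vdash_{\mathfrak Z}\varphi$.

## 4 A finite axiomatization of SCI statements

Fix a set $\Sigma$ of SCI statements and an SCI statement $\varphi=I(Y,Z\mid X)$. Implication and derivability will be linked by the following condition.

> $(\star)$ For every $D\subseteq YZ$ that meets both $Y$ and $Z$, there is some $I(V,W\mid U)\in\Sigma$ such that $U\subseteq XS_\zeta-D$ and $D$ meets both $V$ and $W$.

### 4.1 Soundness

The *slice* of an SCI statement $I(V,W\mid U)$ at an event $\mathbf u$ of $U$ is the matrix $\big(P(\mathbf u,\mathbf v,\mathbf w)\big)_{\mathbf v,\mathbf w}$. Recall that a matrix has rank at most one exactly when its entries have the form $f(\mathbf v)g(\mathbf w)$.

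**Lemma 1** *A model satisfies an SCI statement $I(V,W\mid U)$ if and only if its slice at every total event $\mathbf u$ has rank at most one.*

**Proof** Suppose the statement holds. If $P(\mathbf u)=0$, the slice vanishes. Otherwise, dividing (1) by $P(\mathbf u)$ factorizes the slice. Conversely, if the entries are $f(\mathbf v)g(\mathbf w)$, then both sides of (1) equal $f(\mathbf v)g(\mathbf w)(\sum f)(\sum g)$. ∎

**Lemma 2** *The rules of $\mathfrak Z$ are sound.*

**Proof** We use Lemma 1. The slices in $(\mathcal T)$ have one column, $(\mathcal S)$ transposes slices, and $(\mathcal W)$ passes to submatrices.

For $(\mathcal R)$, use the letters of the rule and fix a total event $\mathbf x$. The first premise gives
$$P(\mathbf x,\mathbf z,\mathbf w,\mathbf y,\mathbf u,\mathbf v)=f(\mathbf z,\mathbf w)\,g(\mathbf y,\mathbf u,\mathbf v).$$
If $g$ vanishes identically, so does the slice of the conclusion. Otherwise choose events with $c=g(\mathbf y_0,\mathbf u_0,\mathbf v_0)\ne0$. The event $(\mathbf x,\mathbf y_0)$ is total because $Y\subseteq S_\zeta$. The slice of the second premise at this event contains $\big(c\,f(\mathbf z,\mathbf w)\big)_{\mathbf z,\mathbf w}$ as a submatrix. Hence $f(\mathbf z,\mathbf w)=f_1(\mathbf z)f_2(\mathbf w)$, and the slice of the conclusion factorizes as $f_1(\mathbf z)\cdot\big[f_2(\mathbf w)g(\mathbf y,\mathbf u,\mathbf v)\big]$. ∎

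### 4.2 Special probability models

The *type* of a special model with events $\mathbf e_1,\mathbf e_2$ is the pair $(D,E)$, where
$$D=\{a:\mathbf e_1(a)\ne\mathbf e_2(a)\},\qquad E=\{a:\mathbf e_1(a)=\mathbf e_2(a)\ne\zeta\}.$$
These sets are disjoint, $D\neq\emptyset$, and $S_\zeta\subseteq DE$. Every pair with these three properties is a type, as the following events show.

| | $D$ | $E$ | $S-DE$ |
|---|---|---|---|
| $\mathbf e_1$ | $0\cdots0$ | $0\cdots0$ | $\zeta\cdots\zeta$ |
| $\mathbf e_2$ | $1\cdots1$ | $0\cdots0$ | $\zeta\cdots\zeta$ |

**Lemma 3** *A special model of type $(D,E)$ violates an SCI statement $I(V,W\mid U)$ if and only if $U\subseteq E$ and $D$ meets both $V$ and $W$.*

**Proof** The slices have only two non-zero entries altogether. By Lemma 1, the statement fails exactly when these entries lie in the same slice at a total event, in different rows, and in different columns. These are the three stated conditions. ∎

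**Lemma 4** *If $\Sigma\models_{2,S_\zeta}\varphi$, then $(\star)$ holds.*

**Proof** Let $D\subseteq YZ$ meet $Y$ and $Z$. A special model of type $(D,\,XS_\zeta-D)$ violates $\varphi$ by Lemma 3. It therefore violates a member of $\Sigma$, and by Lemma 3 that member is as required. ∎

### 4.3 Completeness

Call a set $A\subseteq YZ$ *detached* if $\Sigma\vdash_{\mathfrak Z}I(A,\,YZ-A\mid X)$. The set $YZ$ is detached by $(\mathcal T)$, and the aim is to show that $Y$ is. The next lemma cuts a detached set in two.

**Lemma 5** *Let $A$ be detached, and let $\Sigma\vdash_{\mathfrak Z}I(V,W\mid U)$ with $U\subseteq XS_\zeta-A$. Then $A$ is the disjoint union of $A\cap V$ and $A\cap W$, and both sets are detached.*

**Proof** Put
$$T=U-X,\qquad V_1=A\cap V,\quad V_2=V-XA,\qquad W_1=A\cap W,\quad W_2=W-XA.$$
These five sets partition $YZ$. The hypothesis on $U$ gives $T\subseteq S_\zeta$ and $A=V_1W_1$. Both of the statements
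$$I(V_1W_1,\,TV_2W_2\mid X)\qquad\text{and}\qquad I(V_2V_1,\,W_2W_1\mid XT)$$
are derivable. The first says that $A$ is detached. The second arises from $I(V,W\mid U)$ when $(\mathcal W)$ and $(\mathcal S)$ move $V\cap X$ and $W\cap X$ into the condition. Now $(\mathcal R)$ yields $I(V_1,\,V_2W_2W_1T\mid X)$, so $V_1$ is detached. By $(\mathcal S)$, the same argument applies to $W_1$. ∎

**Theorem 1** *Let $S$ be finite, let $S_\zeta\subseteq S$, and let $\Sigma\cup\{\varphi\}$ be a set of SCI statements over $S$. The following are equivalent:*

1. $\Sigma\vdash_{\mathfrak Z}\varphi$;
2. $\Sigma\models_{S_\zeta}\varphi$;
3. $\Sigma\models_{2,S_\zeta}\varphi$;
4. *condition $(\star)$.*

*In particular, $\mathfrak Z$ is sound and complete, and special models suffice to decide implication.*

**Proof** Lemma 2 gives $1\Rightarrow2$, the step $2\Rightarrow3$ is trivial, and Lemma 4 gives $3\Rightarrow4$.

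Assume $(\star)$. Let $A$ be inclusion-minimal among the detached sets that contain $Y$. Suppose there is some $z\in A\cap Z$, and let $D$ be inclusion-minimal among the detached sets that contain $z$.

- If $D$ meets $Y$, apply Lemma 5 to $D$ and the statement supplied by $(\star)$. This cuts $D$ into two non-empty detached sets. One of them contains $z$, contrary to the minimality of $D$.
- If $D$ does not meet $Y$, apply Lemma 5 to $A$ and $I(D,\,YZ-D\mid X)$. Then $A-D$ is detached, contains $Y$ and omits $z$, contrary to the minimality of $A$.

So no such $z$ exists. Hence $A=Y$, which means that $\Sigma\vdash_{\mathfrak Z}\varphi$. ∎

**Example 2** Consider Example 1 with $S_\zeta=\{p,r\}$. The first statement of $\Sigma$ shows that $pq$ and $rs$ are detached. The second cuts $pq$ into $p$ and $q$, and the third cuts $rs$ into $r$ and $s$. Removing $q$ and then $s$ from $pqrs$, as in the second case of the proof, shows that $pr$ is detached. This is $\varphi$. For $S_\zeta=\{p\}$, condition $(\star)$ fails at $D=pq$, which gives the model in Example 1. ∎

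## 5 Logical Characterization

Take a propositional variable $a'$ for each $a\in S$, and let $\mathcal S=\{a':a\in S_\zeta\}$. An *$\mathcal S$-3 assignment* [14] gives a truth value to each literal. The literals $a'$ and $\neg a'$ are never both false, and for $a'\in\mathcal S$ they are not both true.

The statement $\sigma=I(V,W\mid U)$ is translated into the formula
$$\sigma'=\bigvee_{a\in U}\neg a'\ \vee\ \Big(\bigwedge_{a\in V}a'\Big)\ \vee\ \Big(\bigwedge_{a\in W}a'\Big),$$
which is evaluated from its literals in the usual way. Write $\Sigma'\models^3_{\mathcal S}\varphi'$ if every $\mathcal S$-3 assignment that makes $\sigma'$ true for all $\sigma\in\Sigma$ also makes $\varphi'$ true. For $S_\zeta=S$ this is Boolean implication.

**Theorem 2** *For every set $\Sigma\cup\{\varphi\}$ of SCI statements over $(S,S_\zeta)$, we have $\Sigma\models_{S_\zeta}\varphi$ if and only if $\Sigma'\models^3_{\mathcal S}\varphi'$.*

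**Proof** Describe an assignment by $D=\{a:a'\text{ is false}\}$ and $E=\{a:\neg a'\text{ is false}\}$. The $\mathcal S$-3 assignments then correspond to the disjoint pairs $(D,E)$ with $S_\zeta\subseteq DE$. The formula $\sigma'$ is false exactly when $U\subseteq E$ and $D$ meets both $V$ and $W$. This is the condition of Lemma 3.

Assignments with $D=\emptyset$ cannot falsify $\varphi'$, and the remaining pairs are precisely the types of special models. Thus $\Sigma'\models^3_{\mathcal S}\varphi'$ is equivalent to $\Sigma\models_{2,S_\zeta}\varphi$, and Theorem 1 applies. ∎

## 6 Reduction to Classical Implication

Let $\Sigma[XS_\zeta]$ consist of those $I(V,W\mid U)\in\Sigma$ with $U\subseteq XS_\zeta$. Geiger and Pearl's system $\mathfrak G$ consists of $(\mathcal T)$, $(\mathcal S)$, $(\mathcal W)$ and the weak contraction rule
$$(\mathcal C)\ \ \frac{I(ZW,Y\mid X)\qquad I(Z,W\mid XY)}{I(Z,YW\mid X)}.$$
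Below, the subscript $S$ means that all variables are zero-free.

**Corollary 1** *Let $\Sigma\cup\{\varphi\}$ be a set of SCI statements over $(S,S_\zeta)$, with $\varphi=I(Y,Z\mid X)$. The following are equivalent:*

1. $\Sigma\models_{S_\zeta}\varphi$;
2. $\Sigma[XS_\zeta]\models_S\varphi$;
3. $\Sigma[XS_\zeta]\models_{2,S}\varphi$;
4. *$(\Sigma[XS_\zeta])'$ implies $\varphi'$ in Boolean logic;*
5. $\Sigma[XS_\zeta]\vdash_{\mathfrak G}\varphi$.

**Proof** A member $I(V,W\mid U)$ of $\Sigma$ with $U\subseteq XS_\zeta-D$ is the same thing as a member of $\Sigma[XS_\zeta]$ with $U\subseteq S-D$. So $(\star)$ for $\Sigma$ with zero-free set $S_\zeta$ coincides with $(\star)$ for $\Sigma[XS_\zeta]$ with zero-free set $S$. By Theorems 1 and 2, items 1 to 4 are equivalent.

For item 5 it suffices, by Theorem 1, that $\mathfrak Z$ and $\mathfrak G$ derive the same statements when all variables are zero-free. This was noted in [10], and the check is short. Rule $(\mathcal C)$ is the case $U=V=\emptyset$ of $(\mathcal R)$. Conversely, $(\mathcal W)$ and $(\mathcal S)$ turn the second premise of $(\mathcal R)$ into $I(Z,W\mid XYUV)$. Then $(\mathcal C)$, with $YUV$ in place of $Y$, gives the conclusion of $(\mathcal R)$. ∎

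This is the reduction through which [10] applies Galil's almost linear time algorithm [3] in the presence of zeros.

## 7 Conclusion

Link's axiomatization rests on two facts. Saturated independence is a rank condition on slices, and a detached set can be cut along any derivable statement whose condition avoids that set and lies in $XS_\zeta$. Theorems 1 and 2 and Corollary 1 recover all seven characterizations in Table 1 of [10]. The case $S_\zeta=S$ also reproves the theorem of Geiger and Pearl. The running-time analysis in [10] and its negative result on non-saturated statements are separate matters and have not been revisited.
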